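# The Limits of Inference-Aware Training: The Case of Exits That Choose Their Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Collaborative Inference System (CIS), each node answers some requests with an early exit of a shared model and forwards the rest. Kaplan et al. (2024) train such systems by weighting the exits according to their serving rates $\Lambda_e$, and obtain an $O(1/T)$ optimization error. Their analysis assumes that all exits serve the same distribution, although the nodes choose which requests to serve. We determine how far the guarantee extends once this choice is taken into account. The losses remain bounded, $L$-smooth and $\mu$-strongly convex, with gradient variances $\sigma_e^2$. Let $\Psi=\sum_e\sigma_e\sqrt{\Lambda_e(1-\Lambda_e)}$.

If requests are routed optimally for the current model, serving-rate weighting has a worst-case error floor of exactly $\Psi^2/(2\mu)$, and no other exit weights do better. Over all algorithms making $T$ first-order queries, in unrestricted dimension, the minimax error is $\Theta(\Psi^2/(\mu\log T))$ for large $T$. If each node instead serves its easiest requests, and deeper exits are never worse, the best dimension-free approximation factor equals the number of exits. The upper bounds hold on every tree. The lower bounds hold on every layered tree, provided $L\ge3\mu$ and the loss bound exceeds an explicit value independent of $T$.

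## 1 Introduction

A CIS places the shallow exits of a network on weak devices and its deep exits on servers. Kaplan, Rodio, Si Salem, Xu, and Neglia (2024) observed that training should reflect how this system is used. Their objective is the total loss on the requests that each exit serves. Their Federated Learning (FL) algorithm minimizes a weighted sum of exit losses, and their Theorem 1 bounds its generalization, bias and optimization errors.

That theorem assumes that every exit serves the full data distribution. Their system model, however, lets each node keep its most favorable requests. An exit then serves a selected part of the distribution, and the selection changes with the model.

One might hope to repair the mismatch with better exit weights, with per-sample weights, or by alternating between routing and retraining. We show that, in the worst case, these methods and all other first-order methods gain at most a logarithmic factor over serving-rate weighting under optimal routing. We also show that this factor can be gained.

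**Contributions.** The results assume bounded, smooth, strongly convex losses and routing rules that know these losses. The lower bounds concern layered trees, in the parameter range of Sec. 3.3.

1. Under optimal routing, we identify the term that selection adds to the bound of Kaplan et al. Its worst-case value is exactly $\Psi^2/(2\mu)$ (Theorem 1).
2. We prove that every algorithm making $T$ queries has error $\Omega(\Psi^2/(\mu\log T))$, already in dimension $O(\log T)$ (Theorem 2). For explicit quadratic losses, the same barrier applies to running time under Gap-ETH (Theorem 3).
3. Under optimal routing, we match this bound up to a universal constant, for all serving rates and variances (Theorem 4). The algorithm perturbs the aggregation weights at random and needs only polynomially many samples.
4. When nodes serve their easiest requests and the $E$ exits are ordered by loss, we show that a factor $E$ is achievable with a dimension-free number of queries, and that no smaller factor is (Theorem 5).

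## 2 Background and Related Work

### 2.1 Training Early Exit Networks

The mismatch between the samples an exit is trained on and those it serves is well known. Han et al. (2022) address it by learning sample weights, and Regol, Chataoui, and Coates (2024) train gates and exits jointly. Jitkrittum et al. (2023) characterize optimal deferral for fixed models and explain how confidence can waste deferrals on hopeless inputs. Our last construction uses that failure mode.

Recent theory gives generalization bounds (Guo, Wu, and Yiu 2026) and consistent surrogate losses (Liu et al. 2026). These results concern statistical error. Our question is how much computation it takes to minimize the served loss.

### 2.2 Optimization with Model-Dependent Selection

Performative prediction studies distributions that react to the model. It yields convex problems when the reaction is sufficiently weak and regular (Perdomo et al. 2020; Miller, Perdomo, and Zrnic 2021). We impose no such condition.

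Optimal routing gives a capacitated sum of minima of convex functions. Minimizing sums of minima is NP-hard (Barratt, Angeris, and Boyd 2020). For smooth, strongly convex losses, Ding et al. (2024) give a multiplicative guarantee that depends on the condition number.

The closest results that we know concern clustering. Sampling points and guessing their clusters gives dimension-free approximation schemes for $k$-means (Inaba, Katoh, and Imai 1994; Kumar, Sabharwal, and Sen 2010). For constrained $k$-means with relative error $\varepsilon$, Bhattacharya, Jaiswal, and Kumar (2018) bound the necessary number of candidate solutions between $2^{\tilde\Omega(k/\sqrt\varepsilon)}$ and $2^{\tilde O(k/\varepsilon)}$. Our algorithm also builds a list of candidates. It covers general strongly convex losses, and its exponent for additive error is optimal in the accuracy, the variances and the serving rates simultaneously.

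### 2.3 Techniques

Hiding a small dent in an objective is a classical lower-bound method (Nemirovski and Yudin 1983). A convex objective cannot have separated local minima, so our construction must create them through routing alone. Theorem 3 uses the classical expression of a cut as a squared norm.

Random gradient weights appear in the online bootstrap (Fang, Xu, and Yang 2018) and in multi-task learning (Lin et al. 2022). We analyze them by a standard Gaussian change of measure, which takes the place of guessing clusters.

## 3 Training for the Served Distribution

### 3.1 Problem formulation

**Network Topology.** We use the network of Kaplan et al. The nodes form a rooted tree. Node $i$ serves requests with exit $E_i\in\{1,\dots,E\}$, exits increase strictly towards the root, and the root holds all $E\ge2$ exits. A request is a pair $(o,z)$. Its entry node $o$ has probability $\lambda^a_o$, and its sample $z\sim\mathcal D$ is independent of $o$.

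As in their problem $\mathbb P_2$, the rate $\lambda_i^s$ that node $i$ serves and the rate $\lambda_i^t$ that it forwards are fixed. The serving rate of exit $e$ is $\Lambda_e=\sum_{i:E_i=e}\lambda_i^s$. These rates sum to one, and we assume that they are positive.

A network is *layered* if:

- all requests enter at leaves;
- every leaf-to-root path visits exits $1,\dots,E$;
- nodes with the same exit serve the same fraction of their incoming traffic.

Every vector $\Lambda$ arises from a layered line of $E$ nodes. The seven-node tree used in the experiments of Kaplan et al. is layered when its rates are symmetric.

**Routing.** A *routing* $\pi$ serves request $(o,z)$ at node $i$ with probability $\pi_i(o,z)$. It uses only nodes on the path from $o$ to the root, and satisfies $\mathbb E\,\pi_i=\lambda_i^s$. Let $a_e(z)$ be the resulting probability that sample $z$ is served by exit $e$. Then $\sum_ea_e(z)=1$ and $\mathbb E\,a_e=\Lambda_e$. The loss of the routing is

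$$F_a(w)=\sum_e\mathbb E\big[a_e(z)\,\ell^{(e)}(w,z)\big].$$

In a layered network, every $a\ge0$ with these two properties comes from a routing: send each request to exit $e$ on its own path with probability $a_e(z)$.

**Training objective.** We consider two meanings of "most favorable".

- The *optimal gate* uses the best routing for the current model. Its loss is $F_{\rm opt}(w)=\inf_aF_a(w)$, with the infimum over routings.
- The *ranking gate* lets each node $i$ serve the incoming requests with the smallest $\ell^{(E_i)}(w,z)$, breaking ties at random. Its loss is $F_{\rm rank}(w)\ge F_{\rm opt}(w)$.

For a gate $g$, let $F_g^\star=\inf_{w\in\mathcal W}F_g(w)$. The *served error* of an output $\hat w\in\mathcal W$ is

$$\epsilon_g=\mathbb E\,F_g(\hat w)-F_g^\star .$$

Kaplan et al. analyze the case $a_e\equiv\Lambda_e$. Its loss is $F_\Lambda=\sum_e\Lambda_eF_e$, where $F_e(w)=\mathbb E\,\ell^{(e)}(w,z)$. They call $\epsilon_{\rm true}=\mathbb E F_\Lambda(\hat w)-\min F_\Lambda$ the true error.

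**Algorithms.** An algorithm knows the network, the domain and the constants in the assumptions below. It may be randomized and may draw samples freely. A *query* returns the value and gradient of one $\ell^{(e)}(\cdot,z)$ at one point. We write $T$ for the total number of queries and place no limit on communication.

### 3.2 Federated Learning Algorithm

Algorithm 1 adds Gaussian noise to the serving-rate weights. A second, independent sample is subtracted so that this noise scales with the gradient variance. Occasionally, the noise imitates the weights $a_e(z)$ of a good routing. Many runs are therefore made on the same data, and the root selects one of them.

> **Algorithm 1: Training with randomly perturbed serving rates**
>
> **Input:** $w_1\in\mathcal W$, steps $J$, noise levels $\tau_e$, batches $P$, runs per batch $K$, validation size $n$.
>
> 1. For each of the $P$ batches, draw independent samples $z_{t,e},z'_{t,e}$ for $t\le J$ and $e\le E$. Those for exit $e$ may reside on any node holding that exit.
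> 2. On each batch, make $K$ independent runs from $w_1$. At step $t=1,\dots,J$, draw independent $\gamma_{t,e}\sim\mathcal N(0,\tau_e^2)$ and set
> $$g_t=\sum_e\Big[(\Lambda_e+\gamma_{t,e})\nabla\ell^{(e)}(w_t,z_{t,e})-\gamma_{t,e}\nabla\ell^{(e)}(w_t,z'_{t,e})\Big],$$
> $$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{2g_t}{\mu(t+1)}\Big).$$
> Each run yields the candidate $\bar w=\frac2{J(J+1)}\sum_{t=1}^Jt\,w_t$.
> 3. The root draws $n$ fresh samples. Let $\hat F_{\rm opt}$ be $F_{\rm opt}$ for their empirical distribution; evaluating it is a linear program. Return the candidate with the smallest $\hat F_{\rm opt}$.

### 3.3 Theoretical Results

We use the assumptions of Kaplan et al., with smoothness and convexity stated per sample and variance taken over $\mathcal D$.

**Assumption 1.** All losses lie in $[0,M]$ on $\mathcal W$.

**Assumption 2.** The set $\mathcal W\subset\mathbb R^d$ is convex and compact, and each $F_e$ has its minimizer in the interior.

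**Assumption 3.** Each $\ell^{(e)}(\cdot,z)$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 4.** For constants $\sigma_e>0$, $\mathbb E\|\nabla\ell^{(e)}(w,z)-\nabla F_e(w)\|^2\le\sigma_e^2$ on $\mathcal W$.

Assumptions 1 and 3 give $\operatorname{diam}(\mathcal W)^2\le8M/\mu$. Hence $\mathbb E\|\nabla\ell^{(e)}\|^2\le G^2:=\max_e\sigma_e^2+8L^2M/\mu$. Define

$$v_e=\sqrt{\Lambda_e(1-\Lambda_e)},\qquad\Psi=\sum_e\sigma_ev_e .$$

The exits are *ordered* if $\ell^{(1)}(w,z)\ge\dots\ge\ell^{(E)}(w,z)$ for all $w\in\mathcal W$ and all $z$.

For the lower bounds, fix any layered network and any constants satisfying

$$L\ge3\mu,\qquad M\ge\frac{5E}{\mu}\max_e\frac{\sigma_e^2}{v_e^2}.\tag{1}$$

An *admissible instance* is a problem on this network that satisfies Assumptions 1–4, has ordered exits, and has a finitely supported $\mathcal D$.

We first determine what exit weights can achieve.

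**Theorem 1.** *(a) On any tree, under Assumptions 1–4, every output satisfies*

$$\epsilon_{\rm opt}\le\Big(\sqrt{\epsilon_{\rm true}}+\frac{\Psi}{\sqrt{2\mu}}\Big)^2 .$$

*(b) On a layered network, under (1), there is an admissible instance with the following property. For every nonzero $\tilde\Lambda\ge0$, the minimizer of $\sum_e\tilde\Lambda_eF_e$ has served error at least $\Psi^2/(2\mu)$ under both gates.*

The next result limits how far any algorithm can go below this floor.

**Theorem 2.** *On a layered network, under (1), let $d=\lceil4\ln(2T+2)\rceil$. For every algorithm making at most $T$ queries, there is an admissible instance in dimension $d$ with*

$$\epsilon_{\rm rank}\ \ge\ \epsilon_{\rm opt}\ \ge\ \frac{\Psi^2}{128\,\mu\,d}.$$

*This holds even if $\mathcal D$ is known and a query at $w$ returns the values and gradients of all exits on all samples.*

The barrier does not depend on hiding the loss functions from the algorithm.

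**Theorem 3.** *On a layered network, under (1), take a graph with $k$ vertices and all degrees between $1$ and $\Delta$. There is an explicit admissible instance with $2kE^2$ sample points, whose losses are quadratics with Hessian $2\mu I$, with the following property. From any model with served error at most $\varepsilon$ under either gate, one can read off a cut within $2\mu\Delta k^2\varepsilon/\Psi^2$ edges of the maximum.*

Gap-ETH asserts that distinguishing satisfiable sparse 3-CNF formulas from those in which every assignment violates some fixed fraction of the clauses takes exponential time (Dinur 2016; Manurangsi and Raghavendra 2017). Linear-size reductions transfer this to bounded-degree Max-Cut (Papadimitriou and Yannakakis 1991; Alimonti and Kann 2000). That is, for some $c>0$ and $\Delta$, a cut within $ck$ edges of the maximum cannot be found in time $O(2^{ck})$. Take $\varepsilon=c\Psi^2/(2\mu\Delta k)$ in Theorem 3. Under Gap-ETH, there is then a $c'>0$ such that no algorithm reaches served error $\varepsilon$ in time $\exp(c'\Psi^2/(\mu\varepsilon))$ times a polynomial in the input size.

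Algorithm 1 has an exponent of the same order.

**Theorem 4.** *On any tree, under Assumptions 1–4, let $0<\delta<M$ and set*

$$J=\Big\lceil\frac{8E^2G^2}{\mu\delta}\Big\rceil,\qquad\tau_e^2=\frac{J\mu\delta\,v_e}{\sigma_e\Psi},\qquad P=\Big\lceil4\ln\frac M\delta\Big\rceil,$$

$$K=\Big\lceil4\exp\frac{4\Psi^2}{\mu\delta}\Big\rceil,\qquad n=\Big\lceil\frac{M^2(E+\ln(PK))}{\delta^2}\Big\rceil .$$

*Then Algorithm 1 has $\epsilon_{\rm opt}\le43\delta$ and makes at most $PKE(2J+n)$ queries. It uses $2EJP+n$ samples, which is polynomial in $E$, $M/\delta$ and $G^2/(\mu\delta)$.*

None of these quantities depends on the dimension. As $\delta\to0$, the logarithm of the query bound is $(4+o(1))\Psi^2/(\mu\delta)$. Theorems 2 and 4 therefore give the minimax rate.

**Corollary 1.** *Fix a layered network and constants satisfying (1). Let $\epsilon^\star(T)$ be the minimax value of $\epsilon_{\rm opt}$ with $T$ queries, over instances of all dimensions satisfying Assumptions 1–4. As $T\to\infty$,*

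$$\Big(\frac1{512}-o(1)\Big)\frac{\Psi^2}{\mu\ln T}\ \le\ \epsilon^\star(T)\ \le\ \big(172+o(1)\big)\frac{\Psi^2}{\mu\ln T}.$$

For the ranking gate, there is no dimension-free rate of convergence at all.

**Theorem 5.** *(a) On any tree, under Assumptions 1–4 and with ordered exits, the algorithm of Theorem 4 satisfies*

$$\mathbb E\,F_{\rm rank}(\hat w)\le E\,(F^\star_{\rm rank}+43\delta).$$

*(b) On a layered network, under (1), let $0<\beta<1$. For every algorithm making at most $T$ queries, there is an admissible instance in dimension $\lceil4\ln((2T+2)/\beta)\rceil$ with*

$$\mathbb E\,F_{\rm rank}(\hat w)\ge(1-\beta)\,E\,F^\star_{\rm rank}\qquad\text{and}\qquad F^\star_{\rm rank}\ge\frac M4\min_e\Lambda_e .$$

The last inequality shows that a vanishing additive term cannot absorb the gap.

### 3.4 Configuration Rules

Under the optimal gate, Theorem 1 justifies the "Serving Rate" rule of Kaplan et al. whenever $\Psi^2/\mu$ is small compared with the target error. For equal variances $\sigma^2$, Cauchy–Schwarz gives $\Psi^2\le(E-1)\sigma^2$, with equality at uniform rates. Their experimental settings give the following values, which are unchanged if the order of the rates is reversed.

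| Serving rates | 80-15-5 | 60-30-10 | 45-35-20 | 33-33-33 |
|---|---|---|---|---|
| $\Psi^2/\sigma^2$ | 0.95 | 1.56 | 1.89 | 2.00 |

In these settings the floor is comparable to $\sigma^2/(2\mu)$, the error of fitting an isotropic quadratic to a single sample. It is largest when traffic is balanced, where equal weights already match the serving rates.

Theorem 5 shows that the gate also determines what training can achieve. The optimal gate permits dimension-free convergence, and ranking by the current exit's loss does not.

## 4 Conclusion

Once exits choose their requests optimally, the dimension-free minimax rate of training on layered networks is $\Theta(\Psi^2/(\mu\log T))$, under the assumptions above. The $O(1/T)$ guarantee of Kaplan et al. therefore cannot be extended to the served distribution, yet their weighting is within a logarithmic factor of the best possible in the worst case.

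We have not optimized the constants, and Algorithm 1 is meant to establish tightness rather than to be deployed. The upper bounds rely on strong convexity and on gates that know the losses. Finding conditions on real data that restore a polynomial rate remains open.

# Technical Appendix

Throughout, let $A_e=\sigma_e/(\sqrt2\,v_e)$ and $A=\max_eA_e$. Then

$$\Psi=\sqrt2\sum_eA_ev_e^2\le\sqrt2A,$$

and the second condition in (1) reads $M\ge10EA^2/\mu$. We use the offsets

$$C_e=\big(3+10(E-e)\big)A^2/\mu,\qquad C=\sum_e\Lambda_eC_e .$$

If every $\ell^{(e)}-C_e$ lies in $[-3A^2/\mu,\,7A^2/\mu]$, then the exits are ordered and Assumption 1 holds. The offsets contribute exactly $C$ to the loss of every routing.

## A The Error Floor of Exit Weights

**Proof of Theorem 1(a).** Fix a routing. Since $a_e\in[0,1]$ has mean $\Lambda_e$,

$$\mathbb E(a_e-\Lambda_e)^2\le v_e^2.\tag{2}$$

By Cauchy–Schwarz, everywhere on $\mathcal W$,

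$$\|\nabla F_a-\nabla F_\Lambda\|=\Big\|\sum_e\mathbb E\big[(a_e-\Lambda_e)(\nabla\ell^{(e)}-\nabla F_e)\big]\Big\|\le\Psi.\tag{3}$$

Let $w_\Lambda$ minimize $F_\Lambda$, so that $\langle\nabla F_\Lambda(w_\Lambda),w-w_\Lambda\rangle\ge0$ on $\mathcal W$. The function $F_a$ is $\mu$-strongly convex. Hence, for all $w\in\mathcal W$,

$$F_a(w)\ge F_a(w_\Lambda)-\Psi\|w-w_\Lambda\|+\frac\mu2\|w-w_\Lambda\|^2\ge F_a(w_\Lambda)-\frac{\Psi^2}{2\mu}.$$

Put $x=F_\Lambda(\hat w)-F_\Lambda(w_\Lambda)$. Strong convexity gives $\|\hat w-w_\Lambda\|\le\sqrt{2x/\mu}$. By (3), $F_a-F_\Lambda$ is $\Psi$-Lipschitz, so

$$F_a(\hat w)\le\min F_a+\frac{\Psi^2}{2\mu}+x+\Psi\sqrt{2x/\mu}.$$

Take the infimum over routings, then the expectation, and use $\mathbb E\sqrt x\le\sqrt{\epsilon_{\rm true}}$. ∎

**Proof of Theorem 1(b).** Let $\mathcal W=[-2A/\mu,2A/\mu]$, let $z\in\{1,\dots,E\}$ have law $\Lambda$, and set

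$$\ell^{(e)}(w,z)=C_e+\frac\mu2w^2-\frac{\sigma_e}{v_e}\big(\mathbf 1\{z=e\}-\Lambda_e\big)w .$$

The linear coefficient has mean zero, variance $\sigma_e^2$ and magnitude at most $\sqrt2A$. The instance is therefore admissible.

Every $F_e$ is minimized at $0$, and so is every weighted sum. At $w=0$, all routings have loss $C$. At $w=\Psi/\mu\in\mathcal W$, sample $e$ has the strictly smallest loss at exit $e$. The ranking gate thus serves each sample $z$ at exit $z$, with loss

$$C+\frac\mu2w^2-\Psi w=C-\frac{\Psi^2}{2\mu}.$$

The optimal gate does at least as well. ∎

## B Lower Bounds for All Algorithms

For $\theta\in\mathbb R^d\setminus\{0\}$, let $r=\|\theta\|/\sqrt2$, and let $B_\theta$ be the open ball of radius $r$ around $\theta$. With $x=\|w-\theta\|$, define

$$\varphi_\theta(w)=\mu\cdot\begin{cases}r^2/4-x^2/2,&x\le r/2,\\(r-x)^2/2,&r/2\le x\le r,\\0,&x\ge r.\end{cases}$$

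This function is continuously differentiable, and on each piece its Hessian has eigenvalues in $[-\mu,\mu]$. Hence $\mu\|w\|^2-\varphi_\theta(w)$ is $\mu$-strongly convex and $3\mu$-smooth. Moreover,

$$0\le\varphi_\theta\le\varphi_\theta(\theta)=\mu\|\theta\|^2/8,\qquad\|\nabla\varphi_\theta\|^2\le\mu\,\varphi_\theta(\theta).\tag{4}$$

Both $\varphi_\theta$ and its gradient vanish outside $B_\theta$, and in particular at $0$.

**Lemma 1.** *Let $\theta$ be uniform on $\{\pm\rho\}^d$. Consider instances indexed by $\theta$ that share $\mathcal W$ and $\mathcal D$ with one reference instance, and whose losses and gradients agree with it outside $B_\theta$. An algorithm making at most $T$ queries outputs a point of $B_\theta$ with probability at most $(T+1)\exp(-d/4)$.*

*Proof.* Fix $w$. If $w\in B_\theta$, then $w\ne0$ and

$$\langle w,\theta\rangle>\tfrac12\big(\|w\|^2+d\rho^2/2\big)\ge\rho\|w\|\sqrt{d/2}.$$

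By Hoeffding's inequality, this has probability at most $\exp(-d/4)$.

Now fix the algorithm's randomness and run it on the reference instance. Its query points and output are at most $T+1$ points that do not depend on $\theta$. If none lies in $B_\theta$, the run on instance $\theta$ is identical, even when each query reports all exits and samples. A union bound completes the proof. ∎

The next lemma shows how routing creates a concave term from convex losses. Take vectors $u_1,\dots,u_k$ of norm at most one. Let $\varphi=0$, or let $\varphi=\varphi_\theta$ with $\|\theta\|\le A/\mu$. Let $\mathcal W$ be the ball of radius $2A/\mu$ around $0$.

A sample $z=(p,q,s,j)$ has independent components. The exits $p$ and $q$ have law $\Lambda$, the sign $s$ is uniform on $\{\pm1\}$, and $j$ is uniform on $\{1,\dots,k\}$. Set

$$\ell^{(e)}(w,z)=C_e+\mu\|w\|^2-\varphi(w)+h_e(w,z),$$

$$h_e(w,z)=-A_e\big(\mathbf 1\{e=p\}-\mathbf 1\{e=q\}\big)\,s\langle u_j,w\rangle+\frac{A^2}\mu\mathbf 1\{e\notin\{p,q\}\}.$$

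**Lemma 2.** *This instance is admissible. With $\alpha=\Psi/(\sqrt2\,k)$,*

$$F_{\rm opt}(w)=C+\mu\|w\|^2-\varphi(w)-\alpha\sum_{j=1}^k|\langle u_j,w\rangle|.$$

*Moreover, $F_{\rm rank}(w)=F_{\rm opt}(w)$ whenever all the $\langle u_j,w\rangle$ are nonzero.*

*Proof.* Each $h_e$ is affine in $w$, so Assumption 3 holds. Its gradient has mean zero, so $\nabla F_e(0)=0$ and Assumption 2 holds. Exactly one of $p,q$ equals $e$ with probability $2v_e^2$. The gradient variance is therefore at most $2v_e^2A_e^2=\sigma_e^2$. In units of $A^2/\mu$, on $\mathcal W$ we have $\mu\|w\|^2\in[0,4]$, $\varphi\in[0,1/8]$ and $h_e\in[-2,3]$. This gives Assumption 1 and ordered exits.

Only $h_e$ affects the choice of routing. Define the *preferred exit* of $z$ to be $p$ if $s=\operatorname{sign}\langle u_j,w\rangle$, and $q$ otherwise, where $\operatorname{sign}0=1$. At the preferred exit $e$,

$$h_e=-A_e|\langle u_j,w\rangle|\,\mathbf 1\{p\ne q\}\le0,$$

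and at every other exit $h_e\ge0$. The choice between $p$ and $q$ is a fair coin independent of $(p,q,j)$, so the preferred exit has law $\Lambda$. Since the network is layered, serving every request at its preferred exit is a routing. It minimizes $h_e$ pointwise and is therefore optimal. Its mean value of $h$ is

$$-\mathbb E\big[A_p\mathbf 1\{p\ne q\}\big]\cdot\frac1k\sum_j|\langle u_j,w\rangle|=-\alpha\sum_j|\langle u_j,w\rangle|,$$

because $\mathbb E[A_p\mathbf 1\{p\ne q\}]=\sum_eA_ev_e^2=\Psi/\sqrt2$.

If no inner product vanishes, then $h_e>0$ at every exit that is not preferred. By induction on $e$, a node with exit $e$ receives the requests from its subtree whose preferred exit is at least $e$. It ranks those that prefer $e$ strictly first, and they fill its serving rate exactly. The ranking gate thus produces the same routing. ∎

**Proof of Theorem 2.** Apply Lemma 2 with $k=d$ and the standard basis vectors $u_j$. Let $\rho=\alpha/(2\mu)$ and $\varphi=\varphi_\theta$, with $\theta$ uniform on $\{\pm\rho\}^d$. Then $\|\theta\|^2=\Psi^2/(8\mu^2d)\le A^2/\mu^2$, as the lemma requires, and

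$$F_{\rm opt}(w)=C-\mu d\rho^2+\mu\sum_j(|w_j|-\rho)^2-\varphi_\theta(w).$$

The minimum is attained at $\theta$. By (4), every $w\notin B_\theta$ has excess loss at least

$$\varphi_\theta(\theta)=\frac{\Psi^2}{64\mu d}.$$

Apply Lemma 1 with the reference instance $\varphi=0$. The output misses $B_\theta$ with probability at least $1/2$. Hence $\epsilon_{\rm opt}\ge\Psi^2/(128\mu d)$ for some $\theta$.

No coordinate of $\theta$ vanishes, so Lemma 2 gives $F_{\rm rank}^\star=F_{\rm opt}^\star$. Since $F_{\rm rank}\ge F_{\rm opt}$, it follows that $\epsilon_{\rm rank}\ge\epsilon_{\rm opt}$. ∎

**Proof of Theorem 3.** Orient the edges arbitrarily and use one coordinate per edge. Let $u_j$ be the signed incidence vector of vertex $j$, divided by $\sqrt\Delta$. Then $\|u_j\|\le1$. For $x\in\{\pm1\}^k$, the vector $U(x)=\sum_jx_ju_j$ satisfies $\|U(x)\|^2=4\operatorname{cut}(x)/\Delta$.

Lemma 2 with $\varphi=0$ gives

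$$F_{\rm opt}(w)=C+\min_x\Big[\mu\Big\|w-\frac{\alpha}{2\mu}U(x)\Big\|^2-\frac{\Psi^2\operatorname{cut}(x)}{2\mu\Delta k^2}\Big],$$

where the minimum is attained at $x_j=\operatorname{sign}\langle u_j,w\rangle$.

Let $x^\star$ be a maximum cut. Then $F_{\rm opt}$ is minimized at $w^\star=\alpha U(x^\star)/(2\mu)$, which has norm at most $A/(2\mu)$. For the cut $x$ read off from any $w$,

$$F_{\rm opt}(w)-F^\star_{\rm opt}\ge\frac{\Psi^2}{2\mu\Delta k^2}\big(\operatorname{cut}(x^\star)-\operatorname{cut}(x)\big).$$

Finally, $|\langle u_j,w^\star\rangle|$ is a positive multiple of the number of cut edges at $j$. This number is nonzero, since otherwise moving $j$ would enlarge the cut. Hence $F^\star_{\rm rank}=F^\star_{\rm opt}$, and the same bound holds for the ranking gate. ∎

## C Analysis of Algorithm 1

We use the following result of Lacoste-Julien, Schmidt, and Bach (2012). Let $f$ be $\mu$-strongly convex. Suppose that the $g_t$ are conditionally unbiased gradients of $f$ with $\mathbb E\|g_t\|^2\le B^2$. Then the projected updates and weighted average of Algorithm 1 satisfy

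$$\mathbb Ef(\bar w)-\min_{\mathcal W}f\le\frac{2B^2}{\mu(J+1)}.\tag{5}$$

**Lemma 3.** *Fix any routing, and use the parameters of Theorem 4. With probability at least $1/4$, a given batch yields a candidate with $F_a(\bar w)\le\min F_a+40\delta$.*

*Proof.* Let $Z$ denote the samples of the batch, and put $b_{t,e}=a_e(z_{t,e})-\Lambda_e$. Let $\mathbb P$ be the law of the multipliers in one run. For the analysis only, let $\mathbb Q_Z$ be the law under which

$$\gamma_{t,e}=b_{t,e}+\tau_e\xi_{t,e},$$

with independent standard Gaussians $\xi_{t,e}$.

*Error under the shifted law.* Draw $Z$ and then draw the multipliers from $\mathbb Q_Z$. Write $\nabla_e$ and $\nabla'_e$ for the two gradients of exit $e$ at step $t$. Then

$$g_t=\sum_e\big[a_e(z_{t,e})\nabla_e-b_{t,e}\nabla'_e\big]+\sum_e\tau_e\xi_{t,e}(\nabla_e-\nabla'_e).$$

The samples and multipliers of step $t$ are independent of the past. Also, $b_{t,e}$ has mean zero and is independent of $z'_{t,e}$. Thus $g_t$ is a conditionally unbiased gradient of $F_a$.

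The first sum has second moment at most $(2EG)^2$. The terms of the second sum are orthogonal in $L^2$ to the first sum and to each other. Hence

$$\mathbb E\|g_t\|^2\le4E^2G^2+2\sum_e\tau_e^2\sigma_e^2=4E^2G^2+2J\mu\delta.$$

By (5), the excess $X=F_a(\bar w)-\min F_a\ge0$ satisfies

$$\mathbb E_Z\mathbb E_{\mathbb Q_Z}X\le\frac{8E^2G^2}{\mu J}+4\delta\le5\delta .$$

*Cost of the shift.* By the formula for the divergence between Gaussians and by (2),

$$\mathbb E_Z\,{\rm KL}(\mathbb Q_Z\|\mathbb P)=\sum_{t,e}\frac{\mathbb E\,b_{t,e}^2}{2\tau_e^2}\le J\sum_e\frac{v_e^2}{2\tau_e^2}=\frac{\Psi^2}{2\mu\delta}.$$

*Return to the actual law.* By Markov's inequality, with probability at least $1/2$ the samples $Z$ satisfy both

$$\mathbb E_{\mathbb Q_Z}X\le20\delta\qquad\text{and}\qquad{\rm KL}(\mathbb Q_Z\|\mathbb P)\le\frac{2\Psi^2}{\mu\delta}.$$

Fix such a $Z$, and let $S$ be the set of multipliers for which $X\le40\delta$. Then $\mathbb Q_Z(S)\ge1/2$. The data-processing inequality gives

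$${\rm KL}(\mathbb Q_Z\|\mathbb P)\ge\mathbb Q_Z(S)\ln\frac1{\mathbb P(S)}-\ln2.$$

Consequently $\mathbb P(S)\ge\frac14\exp(-4\Psi^2/(\mu\delta))\ge1/K$. At least one of the $K$ runs falls in $S$ with probability at least $1-\exp(-1)>1/2$. ∎

**Lemma 4.** *For every fixed $w\in\mathcal W$,*

$$F_{\rm opt}(w)\le\mathbb E\,\hat F_{\rm opt}(w)\le F_{\rm opt}(w)+\frac M2\sqrt{E/n}.$$

*Moreover, $\hat F_{\rm opt}(w)-\mathbb E\hat F_{\rm opt}(w)$ is sub-Gaussian with variance proxy $M^2/(4n)$.*

*Proof.* Let $z_1,\dots,z_n$ be the validation samples. An empirical routing is an array $\hat\pi_i(o,j)$ in a polytope that does not depend on their values. Changing one sample changes the loss of any such array by at most $M/n$. The sub-Gaussian bound follows from the bounded differences method (McDiarmid 1989).

For the left inequality, let $\hat\pi$ be the first optimal vertex in a fixed ordering, and set

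$$\pi_i(o,z)=\frac1n\sum_j\mathbb E\big[\hat\pi_i(o,j)\mid z_j=z\big].$$

This is a routing for $\mathcal D$, and its loss is $\mathbb E\hat F_{\rm opt}(w)$.

For the right inequality, fix a routing $\pi$ for $\mathcal D$. For each entry node $o$, let

$$q_{o,i}=\mathbb E_z\pi_i(o,z),\qquad\hat q_{o,i}=\frac1n\sum_j\pi_i(o,z_j).$$

Both are distributions on the path from $o$, which has at most $E$ nodes. Their expected total variation distance is at most

$$\frac12\sum_i\sqrt{q_{o,i}/n}\le\frac12\sqrt{E/n}.$$

Apply $\pi$ to the validation samples, then reassign nodes by a maximal coupling of $\hat q_o$ with $q_o$. This restores every serving rate exactly. It increases the expected loss by at most $\frac M2\sqrt{E/n}$. Take the infimum over $\pi$. ∎

**Proof of Theorem 4.** Choose a routing with $\min F_a\le F^\star_{\rm opt}+\delta$. By Lemma 3, all $P$ batches fail with probability at most $(3/4)^P\le\delta/M$. Let $w^\circ$ be the candidate with the smallest $F_{\rm opt}$. Since $F_{\rm opt}\le F_a$ and the losses lie in $[0,M]$,

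$$\mathbb E\,F_{\rm opt}(w^\circ)\le F^\star_{\rm opt}+42\delta .$$

Condition on the $PK$ candidates. By the choice of $\hat w$,

$$F_{\rm opt}(\hat w)-F_{\rm opt}(w^\circ)\le\max_{\bar w}\big(F_{\rm opt}-\hat F_{\rm opt}\big)(\bar w)+\big(\hat F_{\rm opt}-F_{\rm opt}\big)(w^\circ).$$

By Lemma 4 and the sub-Gaussian maximal inequality, the expectation of the right side is at most

$$M\sqrt{\frac{\ln(PK)}{2n}}+\frac M2\sqrt{\frac En}\le M\sqrt{\frac{E+\ln(PK)}n}\le\delta .$$

This proves $\epsilon_{\rm opt}\le43\delta$. Each candidate costs $2EJ$ queries to produce and $En$ to evaluate. The sample count is polynomial because it depends on $K$ only through $\ln K$, and $\Psi^2\le EG^2$. ∎

## D The Ranking Gate

**Proof of Theorem 5(a).** Since $F^\star_{\rm opt}\le F^\star_{\rm rank}$, it suffices by Theorem 4 to show that $F_{\rm rank}\le E\,F_{\rm opt}$.

Fix $w$ and a routing $\pi$. Let $\nu_i$ be the measure of the requests that reach node $i$ under the ranking gate. It has mass $\lambda_i^s+\lambda_i^t$ and is dominated by the arrival measure of the subtree of $i$. Let $y_i(o,z)$ be the probability that $\pi$ serves the request at or before $i$.

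The routing $\pi$ forwards total mass $\lambda_i^t$ beyond $i$, so $\int y_i\,d\nu_i\ge\lambda_i^s$. The ranking gate serves the cheapest part of $\nu_i$ of mass $\lambda_i^s$. As losses are nonnegative, its loss at $i$ is at most

$$\int y_i\,\ell^{(E_i)}\,d\nu_i.$$

Because the exits are ordered, this is at most the loss of $\pi$ on the requests entering the subtree of $i$. Each entry node belongs to at most $E$ subtrees. Sum over $i$ and take the infimum over $\pi$. ∎

**Proof of Theorem 5(b).** Let $d$ be the stated dimension, and set

$$m=\frac M3,\qquad h=\min_e\Lambda_e\le\frac12,\qquad\eta=\min\Big\{\frac{\beta hm}{32},\ \min_e\frac{\sigma_e^2}{2\mu}\Big\}.$$

Draw $\theta$ uniformly from $\{\pm\rho\}^d$, with $\rho$ chosen so that $\mu\|\theta\|^2=16\eta$. Then $\varphi_\theta(\theta)=2\eta$. Let $\mathcal W$ be the ball of radius $2\|\theta\|$ around $0$. The loss at exit $e$ is $\mu\|w\|^2$ plus the following term.

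| Sample | Probability | Added term at exit $e$ |
|---|---|---|
| $X_t$, $1\le t\le E$ | $\Lambda_t-h$ | $2m$ if $e<t$; $0$ if $e\ge t$ |
| $Y_t$, $1\le t<E$ | $h$ | $2m$ if $e<t$; $m$ if $e=t$; $0$ if $e>t$ |
| $H$ | $h$ | $m+\eta-\varphi_\theta(w)$ |

The exits are ordered, and Assumption 3 holds. On $\mathcal W$ we have $\mu\|w\|^2\le64\eta\le m$, so all losses lie in $[0,M]$. Every loss is minimized at $0$. By (4), the gradient variances are at most $2\mu\eta\le\sigma_e^2$. The instance is therefore admissible.

Suppose that $w\notin B_\theta$. By induction on $e$, each layer $e<E$ serves exactly $X_e$ and $Y_e$, whose total mass is $\Lambda_e$, and forwards $H$. The root serves $X_E$ and $H$. Thus

$$F_{\rm rank}(w)\ge Ehm.$$

At $w=\theta$, the added term of $H$ is $m-\eta$. The first layer now serves $X_1$ and $H$. Each layer $e\ge2$ serves $X_e$ and $Y_{e-1}$, whose added terms are zero. Hence

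$$F^\star_{\rm rank}\le16\eta+h(m-\eta)\le(1+\beta/2)\,hm .$$

The sample $H$ has loss at least $m-\eta$ for every model and exit, so $F^\star_{\rm rank}\ge h(m-\eta)\ge hM/4$.

Apply Lemma 1, with the reference instance obtained by deleting $\varphi_\theta$. The output lies in $B_\theta$ with probability at most $\beta/2$. For some $\theta$, therefore,

$$\mathbb E\,F_{\rm rank}(\hat w)\ge(1-\beta/2)\,Ehm\ge(1-\beta)\,E\,F^\star_{\rm rank}.\qquad∎$$
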